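# Restricted simplicial decomposition below the finiteness threshold

Claude

*Autonomous unpublished manuscript*

Restricted simplicial decomposition terminates finitely when the number $r$ of retained columns exceeds the dimension $d$ of the optimal face. We study $1\le r\le d$ for smooth convex problems with a unique solution on a polytope. We consider all methods that minimize exactly over the convex hull of at most $r$ vertices and any earlier iterates, and admit at most one new vertex per cycle. The best worst-case asymptotic error after $k$ cycles is of order $(1-r/(d+1))^2LD^2/k$, where $L$ is the Lipschitz constant of the gradient and $D$ is the diameter. The usual minimum weight dropping rule does not achieve this: its worst case is of order $LD^2/k$ for every $r\le d$. On boxes, the best order is $4^{-r}LD^2/k$ when $r^2\le d$. All examples are nearest point problems.

## 1. Introduction

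The RSDCC algorithm of Ventura and Hearn (1993) replaces the line search of a feasible direction method by a master problem over at most $r$ columns and one earlier iterate. Suppose that the solution is unique, no nonlinear constraint is binding, and the box in the subproblem is small enough. Their Theorem 4.3, which extends Hearn, Lawphongpanich and Ventura (1985), then gives finite termination for $r\ge d+1$, where $d$ is the dimension of the optimal face. The user seldom knows $d$ and would like $r$ to be small. The purpose of this paper is to find out how much of the benefit survives when $r\le d$, and whether other ways of managing the columns can preserve more.

For $r=1$ and linear constraints the algorithm is the Frank–Wolfe method. Canon and Cullum (1968) and Wolfe (1970) gave conditions under which its error exceeds $k^{-1-\epsilon}$ infinitely often. It is commonly stated that the rate remains sublinear for all $r\le d$ (Patriksson, 2001), but we know of no result on the dependence on $r$. The oracle bounds of Jaggi (2013) and Lan (2013) do not involve $r$ and become void once $k$ exceeds the dimension. Those of Grimmer and Liu (2026) and Halbey et al. (2026) concern strongly convex sets. When all columns of positive weight are kept, convergence is linear for smooth strongly convex objectives (Lacoste-Julien and Jaggi, 2015; Zhou, Gupta and Udell, 2018).

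Let $e_k$ be the objective error after $k$ cycles, and put

$$N=d+1,\qquad m=N-r\ge1 .$$

Thus $m$ is the number of columns by which $r$ falls short of the threshold. We prove the following bounds on the worst-case value of $\limsup_k ke_k/(LD^2)$. The class of $r$-column methods is defined in Section 2.

| | All polytopes | Boxes |
|---|---|---|
| Best $r$-column method | between $\dfrac{m(m+1)}{4N^2}$ and $\dfrac{2(m+1)^2}{N^2}$ | at most $8\cdot4^{-r}$; at least $4^{-r-5}/10$ if $r^2\le d$ |
| RSDCC | between $1/101$ and $2$ | at least $1/(5N^2)$ if $r=d$ and $N$ is a power of two |

The two bounds in the first entry differ by a factor of at most 16. They show that no method in the class can lower the finiteness threshold, and that half the required columns buy only a constant factor over a line search. For RSDCC itself, the worst case keeps the Frank–Wolfe order up to $r=d$ and then changes to finite termination.

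## 2. Problem formulation and $r$-column methods

We study

$$\min\{f(x): x\in P\}, \tag{2.1}$$

where $P$ is a polytope of diameter $D$. Norms are Euclidean, and $\mathrm H(W)$ is the convex hull of $W$.

**Assumption 2.1.** $f$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.2.** The minimizer $x^*$ in (2.1) is unique.

Define $h(x)=\nabla f(x^*)\cdot(x-x^*)$. The *optimal face* is $\{x\in P:h(x)=0\}$, and $d$ is its dimension. We assume $1\le r\le d$ throughout. For iterates $x^k$, write $e_k=f(x^k)-f(x^*)$ and $h_k=h(x^k)$, so that $0\le h_k\le e_k$. A run that terminates is continued as a constant sequence.

Under the hypotheses of the finiteness theorem, Lemmas 4.1–4.4 of Ventura and Hearn show that the subproblem eventually becomes linear minimization over a fixed polytope. In our examples this holds from the start. There are no nonlinear constraints, and we take the box parameter $\mu\ge2D$, so the box contains $P$ and never moves. The algorithm then has the form given by Hearn, Lawphongpanich and Ventura (1987).

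**RSDCC Algorithm for (2.1).**

*Step 0.* Take $x^0\in P$, $W_x=\{x^0\}$, $W_s=\emptyset$ and $k=0$.

*Step 1 (subproblem).* Find a vertex $y^k$ minimizing $\nabla f(x^k)\cdot y$ on $P$. Stop if $\nabla f(x^k)\cdot(y^k-x^k)\ge0$. If $|W_s|=r$, remove from $W_s$ a column of least weight in the current expression of $x^k$, and set $W_x=\{x^k\}$. Add $y^k$ to $W_s$.

*Step 2 (master problem).* Let $x^{k+1}$ minimize $f$ on $\mathrm H(W_s\cup W_x)$. Purge the points of zero weight, increase $k$, and return to Step 1.

The master problem contains the segment $[x^k,y^k]$, so $f$ decreases strictly in each cycle. Our general lower bounds apply to a much larger class.

**Definition 2.1.** An *$r$-column method* generates iterates $x^k$ and sets $V^k$ of vertices of $P$, with $V^0=\emptyset$, such that for $k\ge1$:

(i) $|V^k|\le r$ and $|V^k\setminus V^{k-1}|\le1$;

(ii) $x^k$ minimizes $f$ on $\mathrm H(V^k\cup X^k)$ for some $X^k\subseteq\{x^0,\dots,x^{k-1}\}$;

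(iii) $f(x^k)\le f(x^{k-1})$.

The entering and leaving vertices may be chosen in any way, even with knowledge of $x^*$, and all earlier iterates may be kept. RSDCC belongs to the class, with $V^k$ the set $W_s$ before the purge. Methods that use away steps, such as that of Garber and Meshi (2016), or prescribed step sizes are not covered.

We will repeatedly use the optimality conditions. A point $x\in\mathrm H(W)$ minimizes $f$ on $\mathrm H(W)$ if and only if

$$\nabla f(x)\cdot(w-x)\ge0\quad\text{for all }w\in W. \tag{2.2}$$

Equality then holds for every $w$ that has positive weight in an expression of $x$.

## 3. Bounds for a given problem

Let $\Sigma_r$ be the union of the convex hulls of all sets of at most $r$ vertices, and let $\delta_r$ be the distance from $x^*$ to $\Sigma_r$. The first proof starts from the observation of Canon and Cullum that a step reduces $h$ at most in proportion to its length, while it reduces $f$ at least quadratically.

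**Theorem 3.1.** *Let $f$ be $\sigma$-strongly convex. If $h(x^0)>0$ and $f(x^0)<\min_{\Sigma_r}f$, then no $r$-column method reaches $x^*$, and*

$$\limsup_{k\to\infty}ke_k\ge\tfrac12\sigma\delta_r^2 .$$

**Proof.** No iterate lies in $\Sigma_r$. Hence for each $k\ge1$ we can write

$$x^k=\frac{p+tw}{1+t},\qquad p=\sum_{j<k}\alpha_jx^j,$$

where $t\ge0$, $w\in\Sigma_r$, and $p$ is a convex combination of $X^k$. Since $h$ is affine and nonnegative on $P$,

$$h_k\ge\frac1{1+t}\sum_j\alpha_jh_j. \tag{3.1}$$

By induction $e_k\ge h_k>0$ for all $k$.

Suppose that the asserted inequality fails. Choose $C,\eta,\kappa>0$ such that $ke_k\le C$ for large $k$ and $(1+\eta)C<\kappa<\frac12\sigma\delta_r^2$. Then $x^k\to x^*$. Since $p-x^k=t(x^k-w)$, strong convexity and (2.2) give, for large $k$,

$$\sum_j\alpha_je_j\ge f(p)-f(x^*)\ge e_k+\kappa t^2. \tag{3.2}$$

For fixed $j$ we have $\nabla f(x^k)\cdot(x^j-x^k)\to h_j>0$. By (2.2), $x^j$ therefore has zero weight in all sufficiently late iterates.

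Fix $J\ge0$. Choose $K\ge\max\{J,1\}$ so that for all $k\ge K$ inequality (3.2) holds, $\alpha_j=0$ for $j<J$, and $ke_k\le C$. By increasing $K$ until $Ke_K$ is near the supremum of the tail, we may also assume $ke_k\le(1+\eta)Ke_K$ for $k\ge K$. Define

$$b_K=(1+\eta)e_K,\qquad \frac1{b_k}=\frac1{b_K}+\frac{k-K}{\kappa}.$$

Since $Kb_K\le\kappa$, we have $e_k\le Kb_K/k\le b_k$. Also $b_{k-1}-b_k\ge b_k^2/\kappa$.

Let $a>0$ satisfy $h_j\ge ae_j$ for $J\le j\le K$, and put $A=a/(2+\eta)$. We claim that for every $k\ge K$,

$$h_j\ge A(e_j+b_k)\quad\text{for }J\le j\le k. \tag{3.3}$$

For $k=K$ this follows from $e_j\ge e_K$. In the induction step only $j=k$ needs proof, because $b_k$ decreases. By (3.1) and (3.2), $(1+t)h_k\ge A(e_k+\kappa t^2+b_{k-1})$, and

$$e_k+\kappa t^2+b_{k-1}-(1+t)(e_k+b_k)\ge\kappa t^2-2tb_k+b_k^2/\kappa\ge0 .$$

This proves (3.3). As $kb_k\to\kappa$, it follows that

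$$a^*:=\liminf_k\frac{h_k}{e_k}\ge\frac{1+\kappa/C}{2+\eta}\,a. \tag{3.4}$$

Taking $J=0$ shows that $a^*>0$, and clearly $a^*\le1$. Every $a\in(0,a^*)$ is admissible when $J$ is large. But the factor in (3.4) is a constant greater than one, which is a contradiction. □

For an upper bound, we reserve $r-1$ places in the master problem for vertices that carry much of the weight of $x^*$.

**Protected Column Algorithm.** Initially $B=\emptyset$. In every cycle $X^{k+1}=\{x^k\}$.

*Selection.* Whenever $k\ge r$ is a power of two, use $x^k$ to select a new set $B$ of at most $r-1$ vertices. For $i=1,\dots,|B|$, let $V^{k+i}$ consist of the first $i$ members of $B$.

*Regular cycle.* In all other cycles, compute $y^k$ as in RSDCC and set $V^{k+1}=B\cup\{y^k\}$.

This is an $r$-column method, and all but $O(r\log k)$ of its first $k$ cycles are regular. Selection rules are given in Corollary 3.1 and Theorem 6.1.

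**Theorem 3.2.** *The protected column algorithm converges to $x^*$. Let $0<\tau\le1$, and suppose that each set $B$ selected infinitely often has total weight at least $1-\tau$ in some expression of $x^*$ as a convex combination of vertices. Then*

$$\limsup_k ke_k\le2\tau^2LD^2 .$$

*RSDCC satisfies the same bound with $\tau=1$.*

**Proof.** Consider a sufficiently late regular cycle, and let $x^*=\sum_v\pi_vv$ be the expression associated with $B$. Since $B\subseteq V^k$, convexity and (2.2) give

$$e_k\le\sum_v\pi_v\nabla f(x^k)\cdot(x^k-v)\le\tau\,\nabla f(x^k)\cdot(x^k-y^k).$$

The rest is the standard Frank–Wolfe recursion. For $0\le\gamma\le1$,

$$e_{k+1}\le e_k-\gamma e_k/\tau+\tfrac12\gamma^2LD^2 .$$

Since $e_k$ is nonincreasing, it tends to zero. The hypothesis always holds with $\tau=1$, so $x^k\to x^*$ for any selection rule.

Eventually we may take $\gamma=e_k/(\tau LD^2)$. Unless the error vanishes, each late regular cycle then increases $1/e_k$ by at least $1/(2\tau^2LD^2)$. This proves the bound. With $\tau=1$ the argument applies to every cycle of RSDCC. □

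**Corollary 3.1.** *Select $B$ by writing $x^k$ as a convex combination of affinely independent vertices and taking the $r-1$ heaviest, or all of them if there are fewer. Then*

$$\limsup_k ke_k\le\frac{2(m+1)^2}{N^2}LD^2 .$$

**Proof.** If $B$ is selected infinitely often, it is selected infinitely often from the same affinely independent set. Along this subsequence the weights converge to weights of $x^*$. The positive limits belong to vertices of the optimal face, so there are at most $N$ of them. Hence $B$ has limiting weight at least $(r-1)/N=1-(m+1)/N$. □

## 4. The best rate on polytopes

The examples in this section and the next are pyramids. Let $V$ be the vertex set of a polytope in $\mathbb R^d$ with the origin in its interior. Write $x=(u,h)\in\mathbb R^d\times\mathbb R$, identify $v\in V$ with $(v,0)$, and set

$$P=\mathrm H\big(V\cup\{(0,1)\}\big),\qquad f(x)=h+\tfrac12\|x\|^2. \tag{4.1}$$

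This is the problem of finding the point of $P$ nearest to $(0,-1)$. Here $L=\sigma=1$ and $x^*=0$. The optimal face is the base $\mathrm H(V)$, and $h$ agrees with its earlier definition. For $v\in V$,

$$\nabla f(x)\cdot(v-x)=u\cdot v-\theta,\qquad\text{where }\theta=\nabla f(x)\cdot x=h+\|x\|^2. \tag{4.2}$$

The subproblem returns a $v\in V$ minimizing $u\cdot v$. It never returns the apex, since $1+h>0\ge\min_Vu\cdot v$.

In this section the base is a regular simplex: $V=\{v_1,\dots,v_N\}$, with $\|v_i\|^2=1-1/N$ and $v_i\cdot v_j=-1/N$ for $i\ne j$. Then $\sum_iv_i=0$ and $D^2=2$. A point of $P$ with $h>0$ has unique *coordinates* $c\ge0$ defined by

$$x=h\,(U,1),\qquad U=\sum_ic_iv_i,\qquad 1/h=1+\sum_ic_i .$$

If $\bar c$ is the mean of the $c_i$, then $U\cdot v_i=c_i-\bar c$ and $\|U\|^2=\sum_i(c_i-\bar c)^2$. Thus (4.2) becomes

$$\nabla f(x)\cdot(v_i-x)=h\,(c_i-\Lambda(c)),\qquad \Lambda(c)=\bar c+1+\frac{\|U\|^2+1}{1+\sum_ic_i}. \tag{4.3}$$

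Call $x$ *close* if $h>0$ and $f(x)\le1/(18N^2)$. The latter inequality implies $\|x\|\le1/(3N)$. Write $c^k$ for the coordinates of $x^k$, and put $\ell_k=\Lambda(c^k)$.

**Lemma 4.1.** (i) *If $c$ are the coordinates of a close point, $c'\ge c$ and $c'\ne c$, then $\Lambda(c')>\Lambda(c)$.*

(ii) *If an $r$-column method starts at a close point, then all its iterates are close, and*

$$c_i^k\le\max\big(\{c_i^0\}\cup\{\ell_t:1\le t\le k,\ v_i\in V^t\}\big). \tag{4.4}$$

**Proof.** The function $\Lambda$ is convex, because its last term is the squared norm of an affine map divided by a positive affine function. At a close point,

$$\frac{\partial\Lambda}{\partial c_i}=\frac1N+2u\cdot v_i-\|x\|^2\ge\frac1N-\frac2{3N}-\frac1{9N^2}>0 .$$

This proves (i).

A convex combination of $r$ base vertices has squared norm at least $1/r-1/N>1/N^2$. Since $f(x^k)\le f(x^0)$, the iterate $x^k$ must give positive weight to the apex or to an earlier iterate. By induction $h_k>0$.

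Let $\alpha_j$ and $\lambda_i$ be the weights of $x^j$ and $v_i$ in $x^k$. Then

$$c^k=\sum_{j<k}\frac{\alpha_jh_j}{h_k}\,c^j+\frac{\lambda}{h_k},\qquad\sum_{j<k}\frac{\alpha_jh_j}{h_k}\le1. \tag{4.5}$$

If $\lambda_i=0$, then $c_i^k\le\max_{j<k}c_i^j$. If $\lambda_i>0$, then $v_i\in V^k$, and $c^k_i=\ell_k$ by (2.2) and (4.3). Induction gives (4.4). □

**Theorem 4.1.** *On the regular pyramid with $x^0=(0,1/(20N^2))$, every $r$-column method satisfies, for all $k\ge0$ and $0<\eta\le1$,*

$$e_k\ge\left[\frac{2(1+\eta)N^2}{m(m+1)}\,k+\frac{23N^2}{\eta}\right]^{-1}.$$

*In particular, $\liminf_k ke_k\ge m(m+1)/(2N^2)$.*

**Proof.** The starting point is close, and $c_i^0<20N$. Put

$$\Delta=\frac{2(1+\eta)N}{m(m+1)},\qquad b_k=\frac{20N}\eta+(k+m)\Delta\quad(k\ge-m).$$

We show that $\ell_k\le b_k$ for all $k\ge1$. Assume that $k$ is the first index with $\ell_k>b_k$.

For $1\le j\le m$, the union $V^k\cup\dots\cup V^{k-j+1}$ has at most $r+j-1$ elements, where sets with negative index are empty. Thus at least $m-j+1$ base vertices lie outside it. Choosing successively for $j=m,\dots,1$, we obtain distinct indices $i_j$ with $v_{i_j}$ outside the $j$th union. By (4.4),

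$$c^k_{i_j}\le b_{k-j}<\ell_k-j\Delta,$$

and every coordinate of $c^k$ is at most $\ell_k$.

Let $c'$ have entry $\ell_k-j\Delta$ in position $i_j$ and $\ell_k$ elsewhere. Then $c'\ge c^k$, its entries exceed $20N/\eta$, and its mean is $\ell_k-1-\eta$. Its vector $U'$ satisfies

$$\|U'\|^2\le\sum_{j=1}^m(j\Delta)^2\le\Big(\sum_{j=1}^mj\Delta\Big)^2\le4N^2 .$$

Lemma 4.1(i) now gives the contradiction

$$\ell_k\le\Lambda(c')\le\ell_k-\eta+\frac{5N^2}{20N^2/\eta}<\ell_k .$$

Therefore all coordinates of $c^k$ are at most $b_k$, and $1/e_k\le1/h_k\le1+Nb_k$. Since $Nm\Delta\le2N^2$, the stated bound follows. □

We next show that the constant is exact. Call an iterate of RSDCC *level* if $r$ columns remain after the purge and the coordinates of the other $m$ base vertices are less than $\ell_k$. The coordinates of the $r$ columns then equal $\ell_k$.

**Lemma 4.2.** *If RSDCC starts at a close point and reaches a level iterate, then all later iterates are level and $ke_k\to m(m+1)/(2N^2)$.*

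**Proof.** At a level iterate $x^k$, a vertex of least coordinate enters, one column leaves, and $W_x$ becomes $\{x^k\}$. By (4.5), $c^{k+1}\ge c^k$, with increases exactly on the columns of positive weight. Since $x^{k+1}\ne x^k$, Lemma 4.1(i) gives $\ell_{k+1}>\ell_k$. By (2.2), every column of the master problem has $c_i^{k+1}\ge\ell_{k+1}>c_i^k$, and hence positive weight. Thus $x^{k+1}$ is level.

In each cycle, the list of coordinates outside $W_s$ loses its smallest member and gains a new largest member, $\ell_k$. After $m$ cycles the list at $x^k$ is therefore $\ell_{k-1},\dots,\ell_{k-m}$. With $G_k=\ell_k-\bar c^k$, we obtain

$$\sum_{j=1}^m(\ell_k-\ell_{k-j})=NG_k. \tag{4.6}$$

Also $\|U\|\le\sum_i(\ell_k-c_i^k)=NG_k$. By (4.3),

$$1\le G_k=1+\|u\|\,\|U\|+h_k\le1+\tfrac13G_k+h_k .$$

Hence $G_k\le2$ and $U$ is bounded. It follows that $G_k=1+O(h_k)$ and $e_k=h_k+O(h_k^2)$.

Sum (4.6) up to $K$. Apart from an additive constant, the left side telescopes to a number between $\frac12m(m+1)\ell_{K-m}$ and $\frac12m(m+1)\ell_K$. Since $G_k\ge1$, we have $\ell_k\to\infty$. Then $1/h_k=1+N(\ell_k-G_k)\to\infty$, so $G_k\to1$. The same sum now gives $\ell_k/k\to2N/(m(m+1))$, and the result follows. □

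**Theorem 4.2.** *On the problem of Theorem 4.1, RSDCC satisfies*

$$\lim_k ke_k=\frac{m(m+1)}{2N^2}=\frac{m(m+1)}{4N^2}LD^2,$$

*however ties are broken.*

**Proof.** During the first $r$ cycles $W_x=\{x^0\}$. By symmetry and uniqueness of the master solution, all columns have equal weight. This weight is positive because $f$ has decreased. No column is purged, so $x^r$ is level and Lemma 4.2 applies. □

On this problem, the best asymptotic gain over the Frank–Wolfe method is therefore exactly $N(N-1)/(m(m+1))$. It is less than 4 when $r\le N/2$, and less than 1.36 for $N=100$ and $r=15$. The case $N=2$, where $\delta_1^2=\frac12$, shows that the constant in Theorem 3.1 cannot be increased.

## 5. The minimum weight rule

When RSDCC resets $W_x$, the weight accumulated by each column is absorbed into the stored iterate. The next dropping decision sees only the increments. We construct a pyramid on which five important vertices leave in rotation while $r-4$ nearly useless ones stay forever.

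Let $r=d\ge4$ and $q=r-4$. For small $\varepsilon>0$, put $t=10\varepsilon/(3-2\varepsilon)$ and consider the circulant matrix with first row

$$(6,\ -4+t,\ 1-t,\ 1-t,\ -4+t).$$

Its row sums vanish. As $\varepsilon\to0$, its other eigenvalues tend to $(2-2\cos(2\pi j/5))^2>0$, $j=1,\dots,4$. For small $\varepsilon$ it is therefore the Gram matrix of vectors $p_j$ that span $\mathbb R^4$ and sum to zero. Indices $j$ are taken modulo 5.

In $\mathbb R^4\oplus\mathbb R^q$, let $w_1,\dots,w_q$ be the unit vectors of the second summand and $w$ their sum. Define

$$v_j=p_j-\varepsilon w,\qquad V=\{v_0,\dots,v_4,w_1,\dots,w_q\}.$$

Up to scaling, the only linear relation in $V$ is

$$\sum_jv_j+5\varepsilon w=0. \tag{5.1}$$

Thus $\mathrm H(V)$ is a simplex with the origin in its interior, and any $r$ of its vertices form a basis. We use problem (4.1). For small $\varepsilon$, its diameter satisfies $D^2=20-2t<20$.

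Let $n_j$ be the vector with $n_j\cdot v=1$ for all $v\in V\setminus\{v_j\}$. By cyclic symmetry the $n_j$ have a common norm $\nu$. Put

$$z_j=v_j+(1-\varepsilon)v_{j-1}+\tfrac12v_{j-2}+\varepsilon v_{j-3}+\tfrac52\varepsilon\sum_iw_i. \tag{5.2}$$

This expresses $z_j$ in the basis $V\setminus\{v_{j+1}\}$. All coefficients are positive, and the strictly smallest belongs to $v_{j-3}=v_{j+2}$.

**Lemma 5.1.** *The vector $n_{j+1}-n_j$ is a positive multiple of $z_j$. The number $\rho=\nu^2-n_j\cdot n_{j+1}$ is independent of $j$ and tends to 5 as $\varepsilon\to0$.*

**Proof.** The $\mathbb R^q$ component of $z_j$ vanishes, so $z_j\cdot w_i=0$. The Gram matrix gives

$$z_j\cdot v_{j-2}=0,\qquad z_j\cdot v_{j-1}=-z_j\cdot v_{j-3}=\tfrac32t-5\varepsilon-\varepsilon t=0 .$$

It also gives

$$\beta:=z_j\cdot v_j=6+(1-\varepsilon)(t-4)+(\tfrac12+\varepsilon)(1-t)\to\tfrac52 .$$

By (5.1), $z_j\cdot v_{j+1}=-\beta$ and $n_j\cdot v_j=1-g$, where $g=5(1+\varepsilon q)$. Comparing inner products with the members of $V$ yields $n_{j+1}-n_j=(g/\beta)z_j$. The coefficients in (5.2) sum to $g/2$, so

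$$\rho=n_{j+1}\cdot(n_{j+1}-n_j)=g^2/(2\beta)\to5 .\qquad\square$$

Fix a small $\varepsilon$. For $h$ near zero, let $\theta(h)=h+O(h^2)$ be the smaller root of $\theta=h+h^2+\nu^2\theta^2$. Say that RSDCC is in *state* $(j,h)$ if, after the purge:

- the iterate is $(\theta(h)n_j,h)$;
- $W_s=V\setminus\{v_j\}$;
- $v_{j+1}$ is the unique column of least weight.

**Lemma 5.2.** (i) *For all sufficiently small $h>0$, one cycle leads from state $(j,h)$ to state $(j+1,h')$, where $h'=h-\rho h^2+O(h^3)$.*

(ii) *For every $\bar h>0$, there is a starting point from which RSDCC reaches a state $(0,h)$ with $0<h\le\bar h$.*

**Proof.** (i) Let $x$ be the iterate in state $(j,h)$. The subproblem has the unique solution $v_j$, the column $v_{j+1}$ leaves, and $W_x=\{x\}$.

Consider $x'=(\theta(h')n_{j+1},h')$. By (4.2), it satisfies (2.2) with equality for all the columns. Equality for the point $x$ is the equation

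$$F(h,h'):=(\nu^2-\rho)\theta(h)\theta(h')+h(1+h')-\theta(h')=0 .$$

We have $F(h,h)=-\rho\theta(h)^2$, and $\partial F/\partial h'=-1$ at the origin. The implicit function theorem gives a solution $h'=h-\rho h^2+O(h^3)$.

Write $x'=(h'/h)x+\sum_{v\ne v_{j+1}}\lambda_vv$. Then

$$\frac1{h'}\sum_v\lambda_vv=\frac{\theta(h')}{h'}n_{j+1}-\frac{\theta(h)}hn_j=n_{j+1}-n_j+O(h).$$

By Lemma 5.1, for small $h$ all $\lambda_v$ are positive, and the strictly smallest belongs to $v_{j+2}$. The inner product of $\nabla f(x')$ with $x'$, with $x$ and with each column equals $\theta(h')>0$. Hence $h'/h+\sum_v\lambda_v=1$. Thus $x'$ solves the master problem, nothing is purged, and the new state is $(j+1,h')$.

(ii) Take $x^0=h_0(-Kz_4,1)$, choosing first $K$ large and then $h_0>0$ small. Then $x^0\in P$, and $f(x^0)$ is below the minimum of $f$ on each facet of $\mathrm H(V)$.

Until the first replacement, $x^0$ therefore has positive weight in every iterate, and the algorithm does not stop. Each of these iterates minimizes $f$ over the hull of $x^0$ and a subset of $V$. No subset can recur, so there is a first iterate $(u,h)$ with $r$ columns after the purge.

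Let $v$ be the omitted member of $V$. By (4.2), $u=\theta n$, where $\theta=h+\|u\|^2+h^2$ and $n$ has inner product 1 with every member of $V\setminus\{v\}$. Here $0<h\le h_0$, and $\theta\le2f(x^0)\to0$ as $h_0\to0$. There are finitely many possible $n$, so $\theta/h\le2$ when $h_0$ is small.

The column weights, divided by $h$, are the coefficients of

$$Kz_4+(\theta/h)\,n$$

in the basis $V\setminus\{v\}$. If $v\ne v_0$, eliminating $v$ from (5.2) by means of (5.1) gives $z_4$ a negative coefficient on $v_0$. For large $K$ this is impossible. Hence $v=v_0$, $n=n_0$ and $\theta=\theta(h)$. For large $K$ the least weight belongs to $v_1$, as it does in $z_4$. □

**Theorem 5.1.** *For all $1\le r\le d$, there are a problem (4.1) with optimal face of dimension $d$ and a starting point for which RSDCC satisfies*

$$\lim_k ke_k\ge\frac{LD^2}{101}.$$

**Proof.** If $r\le3$, use Theorem 4.2, where $m(m+1)/(4N^2)\ge1/32$.

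If $r=d\ge4$, Lemma 5.2 gives an infinite run in which $h_k\to0$ and $1/h_{k+1}-1/h_k\to\rho$. Since $e_k=h_k+O(h_k^2)$, we have $ke_k\to1/\rho$. For small $\varepsilon$ this exceeds $20/101$, while $LD^2<20$.

If $d>r\ge4$, take the example for dimension $r$ and add to $V$ the positive and negative unit vectors of $d-r$ new coordinates. The origin is interior to the new base, and the diameter is unchanged. Along the original run $u\ne0$. This holds at $x^0$ by construction, and afterwards because $u\cdot v=\theta>0$ for a column of positive weight. So some original vertex always has $u\cdot v<0$, while the new vertices have $u\cdot v=0$. They are never generated, and the run is the same. □

The loss on an individual problem is unbounded even in fixed dimension.

**Corollary 5.1.** *Fix $r=d\ge6$. On the problem above, the value of $\lim_k ke_k$ for RSDCC tends to $1/5$ as $\varepsilon\to0$. The algorithm of Corollary 3.1 has $\limsup_k ke_k\le160\varepsilon^2$.*

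**Proof.** The first limit is $1/\rho$. Since $P$ is a simplex, the weights of $x^k$ converge to those of $x^*$. By (5.1), the two lightest base vertices have total weight $2\varepsilon/(1+\varepsilon q)$ in $x^*$. Apply Theorem 3.2 with $\tau=2\varepsilon$. □

## 6. Bound constraints

When the linear constraints are simple bounds, the polytope on which the RSDCC subproblem eventually operates is a box. There each additional column can be worth a factor of four.

**Theorem 6.1.** (i) *If $P$ is a box, there is a selection rule for which the protected column algorithm satisfies $\limsup_k ke_k\le8\cdot4^{-r}LD^2$.*

(ii) *Let $P=[-1,1]^d\times[0,1]$ and $f(x)=h+\frac12\|x-(\xi,0)\|^2$. For all $\xi\in[-1,1]^d$ outside a set of relative volume at most $2^{-d}$, every $r$-column method started sufficiently near $x^*$ with $h_0>0$ satisfies*

$$\limsup_k ke_k\ge\tfrac1{10}\,4^{-(r+3)d/m}LD^2 .$$

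*If $r^2\le d$, the right side is at least $\frac1{10}4^{-r-5}LD^2$.*

**Proof.** (i) Every point of a box is the midpoint of a nearest vertex and a point of the box. Repeating this step gives the binary expansion

$$x^k=\sum_{i=1}^{r-1}2^{-i}v_i+2^{1-r}y,\qquad y\in P,$$

with vertices $v_i$. Select $B=\{v_1,\dots,v_{r-1}\}$. Any tuple that occurs infinitely often gives, in the limit, such an expansion of $x^*$. Theorem 3.2 applies with $\tau=2^{1-r}$.

(ii) Put $\omega=2^{-(r+3)d/m}$. The hull of $r$ vertices of $[-1,1]^d$ lies in a flat of dimension $r-1$. In suitable orthogonal coordinates $(\xi',\xi'')\in\mathbb R^{r-1}\times\mathbb R^m$, the flat is given by $\xi''=a$. At points of the cube within distance $\omega\sqrt d$ of the flat, the function

$$\exp\!\Big(d-\tfrac12\|\xi'\|^2-\tfrac12\omega^{-2}\|\xi''-a\|^2\Big)$$

is at least one. Its integral over $\mathbb R^d$ is $\exp(d)(2\pi)^{d/2}\omega^m\le8^d\omega^m$.

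At most $2^{dr}$ flats are needed. Their neighborhoods therefore cover a fraction at most $2^{d(r+2)}\omega^m=2^{-d}$ of the cube. For all other $\xi$, projection onto the base shows that $\delta_r\ge\omega\sqrt d$. Theorem 3.1 applies to starting points near $x^*=(\xi,0)$, and $D^2\le5d$ gives the bound.

Finally, if $r^2\le d$, then

$$\frac{(r+3)d}m=r+3+\frac{(r+3)(r-1)}m\le r+3+\frac{r^2+2r-3}{r^2-r+1}\le r+5 .\qquad\square$$

RSDCC can miss this exponential gain. The proof uses the classical regular simplex inscribed in a cube by a Hadamard matrix.

**Theorem 6.2.** *Let $r=d$, and let $N=d+1$ be a power of two. On the box $[-N^{-1/2},N^{-1/2}]^d\times[0,1]$, with $f(x)=h+\frac12\|x\|^2$, there is a starting point for which RSDCC satisfies*

$$\lim_k ke_k=\frac1{N^2}\ge\frac{LD^2}{5N^2}.$$

**Proof.** Take a Hadamard matrix of order $N$ whose first column consists of ones. Delete that column and divide by $\sqrt N$. The rows $v_1,\dots,v_N$ are vertices of the base of the box and have the inner products of Section 4. Thus the box contains the regular pyramid. Its squared diameter is less than 5.

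Consider a point of the pyramid with $h>0$ and $c_i\ge\Lambda(c)$ for all $i\ne y$. Put $g_i=\Lambda(c)-c_i$. Then $-U=\sum_ig_iv_i$, and $\sum_ig_i>0$ by (4.3). For each component $a$, the numbers $Nv_{y,a}v_{i,a}$ are $\pm1$, with $+1$ for $i=y$. Since $g_i\le0$ for $i\ne y$,

$$-Nv_{y,a}U_a=\sum_ig_i\,Nv_{y,a}v_{i,a}\ge\sum_ig_i>0 .$$

So $v_y$ is the unique solution of the subproblem on the box, and hence on the pyramid. Since $m=1$, this applies at every level iterate. By Lemma 4.2, it suffices to find a close starting point from which a level iterate is reached with only one coordinate below $\Lambda$ at each step.

For numbers $b_1,\dots,b_N$ to be chosen, put

$$a_j=\frac{N+\sum_{i>j}b_i}{N-j},\qquad 0\le j\le N-1 .$$

Take $b_N=0$, so that $b_N<a_{N-1}$. For $j=N-2,\dots,0$, choose $b_{j+1}$ so negative that $a_j<b_{j+2}$. Since $a_j$ is a strict convex combination of $b_{j+1}$ and $a_{j+1}$, we obtain

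$$b_1<a_0<b_2<a_1<\dots<b_N<a_{N-1}. \tag{6.1}$$

Start from $c_i^0=T+b_i$ with $T$ large. This point is close, and $\ell_0=T+a_0+O(1/T)$.

For $1\le j\le N-1$, replace the first $j$ entries of $c^0$ by a common value $\ell$, and call the result $c$. The equation $\ell=\Lambda(c)$ reads

$$\frac{N-j}N\,(\ell-T-a_j)=\frac{\|U\|^2+1}{1+\sum_ic_i}.$$

The right side is $O(1/T)$ uniformly for $|\ell-T-a_j|\le1$. By the intermediate value theorem there is a root $\ell=T+a_j+O(1/T)$.

By (6.1), the corresponding point is a convex combination of $x^0,v_1,\dots,v_j$ with positive weights. It satisfies (2.2) with equality for these vertices, and consequently for $x^0$. It therefore solves that master problem. Again by (6.1), only coordinate $j+1$ is below $\Lambda$, and this also holds for $j=0$. Hence RSDCC generates $v_1,\dots,v_r$ in order, purges nothing, and reaches a level iterate. □

Two questions remain open. The protected column algorithm inserts $O(r\log k)$ vertices that need not come from the subproblem, and we do not know whether a dropping rule alone attains the order in Corollary 3.1 on every polytope. On boxes, the bounds of Theorem 6.1 separate when $r$ is much larger than $\sqrt d$. Our results also do not cover binding nonlinear constraints, which are present in the computational tests of Ventura and Hearn.
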